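\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\prox}{{\mathbf{prox}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{fact}{Fact}[section]
\numberwithin{equation}{section}

\begin{document}

\title{On norm monotonicity of proximal gradient mapping\\ and its trade-off with acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proximal gradient descent never increases the norm of the proximal gradient mapping, while accelerated methods do. We determine how often, and by how much, a method must let this norm grow in order to be fast. Suppose that at most $V$ queries may exceed the smallest earlier norm by more than a factor $\Lambda\geq1$. With condition number $\kappa$, the deterministic complexity of halving the norm is of order $\sqrt\kappa+\kappa/\sqrt{1+(\Lambda^2-1)(V+1)}$ as long as $V$ is below a constant multiple of $\sqrt\kappa$, and then it drops to order $\sqrt\kappa$. In particular, $o(\sqrt\kappa)$ exceptions to monotonicity, however large, give no acceleration. The upper bound comes from a potential function that extends norm monotonicity and refined descent to momentum methods.
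\end{abstract}

\section{Introduction}
The norm of the proximal gradient mapping $\cG$ is a convenient measure of progress in composite optimization, since a method can observe it while running. Chen and Zhang \cite{CZ}, building on \cite{ZZ} and on the potential functions of \cite{DW}, studied it for two methods. For proximal gradient descent they proved that the norm is nonincreasing, and deduced a bound at the last iterate. For an accelerated method they obtained a faster rate, but only at the best iterate. Norm monotonicity plays no part in that second analysis.

This contrast suggests a question: \emph{how much norm monotonicity must be given up for a prescribed amount of acceleration?} A method can depart from monotonicity often or rarely, and by a little or a lot. We therefore call a query a $\Lambda$-overshoot if its norm is more than $\Lambda$ times the smallest earlier norm, and we allow $V$ such queries, of unlimited size. Every query counts, including the trial points of a line search. Otherwise any method could be made monotone by reporting its best point.

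In this paper we answer the question up to absolute constants. Let $\kappa$ be the condition number and put
\begin{equation}\label{sigma}
\sigma:=\sqrt{1+(\Lambda^2-1)(V+1)}.
\end{equation}
The number of queries that a deterministic method needs to halve the norm is
\[
\Theta\Big(\frac{\kappa}{\sigma}+\sqrt\kappa\Big)\quad\text{if } V+1\leq\frac{\sqrt\kappa}{16},
\qquad\qquad \Theta(\sqrt\kappa)\quad\text{if } V\geq101\sqrt\kappa .
\]
Three cases illustrate this law. For $V=0$, a speed-up by a factor $\Lambda\leq\sqrt\kappa$ costs overshoots of size of order $\Lambda$. For $\Lambda=2$, the speed-up is only of order $\sqrt{V+1}$, so the complexity falls abruptly from $\kappa^{3/4}$ to $\kappa^{1/2}$ when $V$ passes the order $\sqrt\kappa$. For $\Lambda=1$, it falls from $\kappa$ to $\kappa^{1/2}$, and proximal gradient descent has the optimal order until then. The same law holds without strong convexity, with $\kappa$ replaced by $L\Delta/\varepsilon^2$, where $L$ is the smoothness constant, $\Delta$ the initial optimality gap and $\varepsilon$ the target norm.

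The closest work that we know of is by Vernimmen and Glineur \cite{VG}, who study the limits of gradient-norm guarantees that hold at every iterate of a nonadaptive linear-span method. Our setting differs in three ways. First, our lower bound covers all deterministic methods, which may be adaptive, use function values and know the horizon. Second, we allow exceptional queries, and these are what produce the square-root law and the jump. Third, we match the bound for composite problems over the whole range of $\Lambda$. Other related work concerns transient growth of the distance to the solution \cite{MSJ}, and monotone or restarted variants of accelerated methods \cite{MFISTA,OC}. Without any monotonicity requirement, the optimal order for norm minimization is attained by OGM-G \cite{KF} and FISTA-G \cite{LPR}.

Section 2 fixes the setting. Section 3 extends norm monotonicity and refined descent to momentum methods. Section 4 proves the upper and lower bounds and combines them. Section 5 lists what remains open.

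\section{Preliminaries}
We work in $\RR^n$ with the Euclidean inner product and norm, and write $r_+:=\max\{r,0\}$.

\subsection{Function classes and the proximal gradient mapping}
For $0\leq\mu\leq L$, let $\cS^{1,1}_{\mu,L}(\RR^n)$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. When $\mu>0$ we put $\kappa:=L/\mu$. We consider the minimization of $\varphi:=f+g$.

\begin{assumption}\label{ass}
The function $f$ belongs to $\cS^{1,1}_{\mu,L}(\RR^n)$, the function $g$ is proper, closed and convex, and $\varphi$ attains its minimum $\bar\varphi$.
\end{assumption}

\begin{definition}[PG mapping]
With $\prox_h(x):=\arg\min_p\{h(p)+\frac12\|p-x\|^2\}$, let
\[
y(x):=\prox_{g/L}\Big(x-\frac1L\nabla f(x)\Big),\qquad \cG(x):=L\,(x-y(x)).
\]
\end{definition}

Proximal gradient descent is the iteration $x^{k+1}=y(x^k)$. Dividing $f$ and $g$ by $L$ leaves $y(\cdot)$ unchanged and divides $\cG$ by $L$. We therefore take $L=1$ in Section 3, Section 4.1 and the Appendix. We use two known facts.

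\begin{fact}[{a consequence of \cite[Theorem 4]{THG}}]\label{interp}
If $f\in\cS^{1,1}_{\mu,1}(\RR^n)$ and $z(x):=x-\nabla f(x)$, then for all $x,x'$,
\[
f(x')\geq f(x)+\ip{\nabla f(x)}{x'-x}+\frac12\|\nabla f(x')-\nabla f(x)\|^2+\frac\mu2\|z(x')-z(x)\|^2 .
\]
\end{fact}

\begin{fact}[{\cite[Theorem 3.1]{CZ}}]\label{mono}
Under Assumption \ref{ass}, $\|\cG(y(x))\|\leq(1-\mu/L)\|\cG(x)\|$ for all $x$.
\end{fact}

\subsection{Methods with few overshoots}
A \emph{method} is a deterministic rule that produces queries $x^1,x^2,\dots$ from a given first query $x^0$. It knows $g$ and the parameters of the problem class. It learns about $f$ only through the values $f(x^k)$ and $\nabla f(x^k)$.

\begin{definition}[Overshoot]
Let $\Lambda\geq1$. A query $x^k$ with $k\geq1$ is a $\Lambda$-overshoot if
\[
\|\cG(x^k)\|>\Lambda\min_{0\leq i<k}\|\cG(x^i)\|.
\]
\end{definition}

For an integer $V\geq0$, let $N(\kappa,\Lambda,V)$ be the least $N$ for which some method has the following property. In every dimension, for every problem satisfying Assumption \ref{ass} and every $x^0$, it makes a query with
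\[
\|\cG(x^k)\|\leq\tfrac12\|\cG(x^0)\|,\qquad k\leq N,
\]
and at most $V$ of the earlier queries are $\Lambda$-overshoots. By Fact \ref{mono}, $N(\kappa,1,0)\leq\lceil\kappa\log2\rceil$.

\section{New properties of proximal gradient mapping under momentum}
We begin with three lemmas, which are proved in the Appendix, and then establish the two properties on which the upper bound rests. Throughout this section, Assumption \ref{ass} holds with $L=1$.

\subsection{Basic lemmas}
Put $s(x):=z(x)-y(x)$. Then $s(x)\in\partial g(y(x))$ and $\cG(x)=\nabla f(x)+s(x)$. We measure descent by the forward-backward envelope of \cite{PB},
\[
\Phi(x):=f(x)-\frac12\|\nabla f(x)\|^2+g(y(x))+\frac12\|s(x)\|^2 .
\]
The first lemma says that $\cG$ acts as an exact subgradient of $\Phi$ when displacements are measured in the variable $z$.

\begin{lemma}\label{lem:sub}
For all $x,x',u\in\RR^n$,
\begin{gather}
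\Phi(x')\geq\Phi(x)+\ip{\cG(x)}{z(x')-z(x)}+\frac12\|s(x')-s(x)\|^2+\frac\mu2\|z(x')-z(x)\|^2,\label{sub}\\
\Phi(x')-\Phi(x)-\ip{u}{z(x')-z(x)}\leq\ip{\cG(x')-u}{y(x')-y(x)}+\frac12\|\cG(x')-u\|^2.\label{tilt}
\end{gather}
\end{lemma}

The second lemma collects standard bounds on the envelope.

\begin{lemma}\label{lem:env}
For all $x$ we have $\varphi(y(x))\leq\Phi(x)\leq\varphi(x)-\frac12\|\cG(x)\|^2$. If $\mu>0$, then also $\Phi(x)-\bar\varphi\leq\frac\kappa2\|\cG(x)\|^2$.
\end{lemma}

The third is the classical one-sided maximal inequality.

\begin{lemma}\label{lem:max}
Let $D_1,\dots,D_M\geq0$ and $D_k^*:=\max_{0\leq i<k}\frac{D_{i+1}+\dots+D_k}{k-i}$. For every $h>0$, at most $(D_1+\dots+D_M)/h$ indices $k$ satisfy $D_k^*>h$.
\end{lemma}

\subsection{Norm monotonicity and refined descent}
Let $\alpha_k>0$ and $0<\theta_k\leq1$. Starting from $x^0$ and $w^0:=\cG(x^0)$, consider for $k\geq1$ the momentum scheme
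\begin{equation}\label{MPG}\tag{MPG}
\left\{\begin{aligned}
x^k&:=y(x^{k-1})-(\alpha_k-1)\,w^{k-1},\\
w^k&:=(1-\theta_k)\,w^{k-1}+\theta_k\,\cG(x^k).
\end{aligned}\right.
\end{equation}
We write $y^k,z^k,\Phi_k$ for the values of $y,z,\Phi$ at $x^k$, and set
\[
d^k:=\cG(x^k)-w^{k-1},\qquad q_k:=-\alpha_k\ip{d^k}{w^{k-1}}-\frac12\|d^k\|^2,\qquad c_k:=\frac{2\theta_k}{\alpha_k}.
\]
Expanding $\|w^{k-1}+\theta_kd^k\|^2$ gives
\begin{equation}\label{wid}
\|w^k\|^2=\|w^{k-1}\|^2-c_kq_k-\Big(\frac{\theta_k}{\alpha_k}-\theta_k^2\Big)\|d^k\|^2 .
\end{equation}
Moreover, $y^k-y^{k-1}=-\alpha_kw^{k-1}-d^k$. We substitute this and $\cG(x^k)-u=d^k+(w^{k-1}-u)$ into \eqref{tilt}, and obtain for every $u$
\begin{equation}\label{step}
\Phi_k-\Phi_{k-1}-\ip{u}{z^k-z^{k-1}}\leq q_k-\frac{\alpha_k}2\big(\|w^{k-1}\|^2-\|u\|^2\big)-\frac{\alpha_k-1}2\|w^{k-1}-u\|^2 .
\end{equation}
With the conventions $\theta_0:=\theta_1$ and $c_0:=c_1$, our potential function is
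\[
\cC_k:=\|w^k\|^2+c_kE_k,\qquad\text{where}\quad E_0:=0,\quad E_k:=(1-\theta_{k-1})E_{k-1}+q_k .
\]
It can be computed from the values of $\cG$ alone.

\begin{theorem}[Norm monotonicity with momentum]\label{th:mono}
For every $k\geq1$ we have $E_k\geq0$ and
\begin{equation}\label{diss}
D_k:=\cC_{k-1}-\cC_k=\big(c_{k-1}-c_k(1-\theta_{k-1})\big)E_{k-1}+\Big(\frac{\theta_k}{\alpha_k}-\theta_k^2\Big)\|d^k\|^2 .
\end{equation}
In particular, if $\alpha_k\theta_k\leq1$ and $c_k(1-\theta_{k-1})\leq c_{k-1}$ for all $k$, then
\[
\|w^k\|^2\leq\cC_k\leq\cC_{k-1}\leq\dots\leq\cC_0=\|\cG(x^0)\|^2 .
\]
\end{theorem}

\begin{proof}
Identity \eqref{diss} follows from \eqref{wid} and the definition of $E_k$. For the sign of $E_k$, we show by induction that
\begin{equation}\label{agg}
\Phi(x)\geq\Phi_k+\ip{w^k}{z(x)-z^k}-(1-\theta_k)E_k\qquad\text{for all }x .
\end{equation}
For $k=0$ this follows from \eqref{sub}. Suppose that it holds for $k-1$. Inequality \eqref{step} with $u=w^{k-1}$ reads $\Phi_{k-1}\geq\Phi_k-\ip{w^{k-1}}{z^k-z^{k-1}}-q_k$. Hence
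\begin{equation}\label{agg2}
\Phi(x)\geq\Phi_k+\ip{w^{k-1}}{z(x)-z^k}-E_k\qquad\text{for all }x .
\end{equation}
Taking $x=x^k$ gives $E_k\geq0$. By \eqref{sub}, we also have $\Phi(x)\geq\Phi_k+\ip{\cG(x^k)}{z(x)-z^k}$. Adding $\theta_k$ times this inequality to $1-\theta_k$ times \eqref{agg2} yields \eqref{agg}.
\end{proof}

\begin{remark}
For $\alpha_k=\theta_k=1$, Theorem \ref{th:mono} gives Fact \ref{mono} with $\mu=0$. For $\alpha_1=1$, $\alpha_k=1+\beta_k\alpha_{k-1}$ and $\theta_k=1/\alpha_k$, the scheme becomes $x^1=y^0$, $x^k=y^{k-1}+\beta_k(y^{k-1}-y^{k-2})$. The hypotheses then hold for all nonnegative nondecreasing $\beta_k$, so FISTA \cite{FISTA} is covered. The bookkeeping in \eqref{agg} is that of an aggregate subgradient and its linearization error in bundle methods \cite{Kiwiel}.
\end{remark}

The second property contains a free vector $u$. The choice $u=0$ will give a convergence rate, and the choice $u=\cG(x^i)$ will compare later queries with $x^i$.

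\begin{theorem}[Refined descent with momentum]\label{th:desc}
Let $a\geq1$, and suppose that $\alpha_l=a$ and $\theta_l=\frac1{2a}$ for $1\leq l\leq k$. Then
\begin{equation}\label{Dconst}
D_l=\frac{E_{l-1}}{2a^3}+\frac{\|d^l\|^2}{4a^2},\qquad \|\cG(x^l)\|^2\leq\cC_{l-1}+4a^2D_l\qquad(1\leq l\leq k).
\end{equation}
Moreover, for $0\leq i<k$ and every $u$,
\begin{equation}\label{desc}
\frac a2\sum_{l=i}^{k-1}\big(\cC_l-\|u\|^2\big)\leq\Phi_i-\Phi_k+\ip{u}{z^k-z^i}+2a^2(\cC_i-\cC_k)+E_k .
\end{equation}
\end{theorem}

\begin{proof}
Here $c_l=1/a^2$, so the formula for $D_l$ is \eqref{diss}. Since $E_l\geq0$, we have $a\ip{d^l}{w^{l-1}}\leq-q_l\leq E_{l-1}$. Therefore
\[
\|\cG(x^l)\|^2=\|w^{l-1}+d^l\|^2\leq\cC_{l-1}+\frac{2E_{l-1}}a+\|d^l\|^2=\cC_{l-1}+4a^2D_l .
\]
Next we drop the last term of \eqref{step} and sum over the indices $i+1,\dots,k$. We have
\[
\sum_{l=i+1}^kq_l=E_k-E_i+\frac1{2a}\sum_{l=i}^{k-1}E_l,\qquad \|w^l\|^2=\cC_l-\frac{E_l}{a^2}.
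\]
It follows that
\[
\Phi_k-\Phi_i-\ip{u}{z^k-z^i}\leq E_k+\frac1a\sum_{l=i}^{k-1}E_l-\frac a2\sum_{l=i}^{k-1}\big(\cC_l-\|u\|^2\big).
\]
The bound $E_l\leq2a^3D_{l+1}$ now gives \eqref{desc}.
\end{proof}

\section{Small norm of proximal gradient mapping with few overshoots}
We first construct a method, then prove that it cannot be improved, and finally state the resulting trade-off.

\subsection{A nearly monotone accelerated method}
The method runs at a constant speed $a$ and then brakes. The braking phase turns a small average $w^k$ into a small value of $\cG$. It borrows the idea of decreasing momentum from \cite{KF,LPR}.

\begin{theorem}\label{th:upper}
Suppose that Assumption \ref{ass} holds with $L=1$, that $\gamma:=\|\cG(x^0)\|>0$, and that $\Phi(x^0)-\bar\varphi\leq\frac\chi2\gamma^2$. Let $a\geq1$ be an integer, and run \eqref{MPG} for $N$ steps with
\[
M:=\Big\lceil\frac{16\chi}a+64a\Big\rceil,\qquad N:=M+4a,\qquad
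\alpha_k:=\min\Big\{a,\ \frac12+\frac{N-k}4\Big\},\qquad\theta_k:=\frac1{2\alpha_k}.
\]
Then the following statements hold.
\begin{enumerate}
\item[(i)] $\|\cG(x^N)\|\leq\gamma/4$.
\item[(ii)] For every $\Lambda>1$, fewer than $100a^2/(\Lambda^2-1)$ $\Lambda$-overshoots occur before the first query with $\|\cG(x^k)\|\leq\gamma/2$.
\item[(iii)] $\Phi_k\leq\Phi_0+a^2\gamma^2$ for all $k\leq N$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $c_k=1/\alpha_k^2$ and $\alpha_k^2\geq(\alpha_{k-1}-\frac14)^2\geq\alpha_{k-1}^2(1-\theta_{k-1})$. Hence Theorem \ref{th:mono} applies, and
\begin{equation}\label{Dlow}
D_k\geq\frac{\|d^k\|^2}{4a^2}\qquad(1\leq k\leq N).
\end{equation}
Since $\alpha_k=a$ for $k\leq M+2$, Theorem \ref{th:desc} applies to these indices.

(i) Take $u=0$, $i=0$ and $k=M$ in \eqref{desc}. Using $\Phi_M\geq\bar\varphi$ and $E_M\leq a^2\cC_M$, we get $\frac{aM}2\cC_M\leq(\frac\chi2+2a^2)\gamma^2$. Thus
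\begin{equation}\label{small}
\|w^k\|^2\leq\cC_k\leq\frac{\gamma^2}{16}\qquad(M\leq k\leq N).
\end{equation}
As $\theta_N=1$, we have $w^N=\cG(x^N)$, which proves (i).

(ii) Let $x^k$ be one of the overshoots being counted, and let $x^i$ have the smallest norm among the earlier queries. Then $\|\cG(x^i)\|>\gamma/2$, so
\[
\|\cG(x^k)\|^2-\|\cG(x^i)\|^2>\delta:=\frac{(\Lambda^2-1)\gamma^2}4 .
\]
Suppose first that $k\leq M$, and take $u=\cG(x^i)$ in \eqref{desc}. By \eqref{sub}, $\Phi_i-\Phi_k+\ip{u}{z^k-z^i}\leq0$. Since $E_k\leq2a^3D_{k+1}$, we obtain
\[
\cC_{k-1}-\|\cG(x^i)\|^2\leq4a\,\frac{\cC_i-\cC_k}{k-i}+4a^2D_{k+1}\leq4a^2(D_k^*+D_{k+1}).
\]
Together with \eqref{Dconst} and $D_k\leq D_k^*$, this gives $\delta<4a^2(2D_k^*+D_{k+1})$. So one of $D_k^*$ and $D_{k+1}$ exceeds $h:=\delta/(12a^2)$. The $D_l$ sum to at most $\gamma^2$. By Lemma \ref{lem:max}, the number of such indices $k$ is at most $2\gamma^2/h=96a^2/(\Lambda^2-1)$.

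Suppose now that $k>M$. By \eqref{small}, $\|d^k\|>\Lambda\gamma/2-\gamma/4\geq\Lambda\gamma/4$, and \eqref{Dlow} gives $D_k>\Lambda^2\gamma^2/(64a^2)$. The $D_l$ with $l>M$ sum to at most $\gamma^2/16$. There are therefore at most $4a^2/\Lambda^2<4a^2/(\Lambda^2-1)$ such indices. Adding the two counts proves (ii).

(iii) Since $\alpha_l\geq\frac12$, inequality \eqref{step} with $u=0$ and identity \eqref{wid} give
\[
\Phi_l-\Phi_{l-1}\leq q_l\leq\alpha_l^2\big(\|w^{l-1}\|^2-\|w^l\|^2\big).
\]
The $\alpha_l$ are nonincreasing, so summation by parts bounds the sum of the right-hand sides by $a^2\|w^0\|^2$.
\end{proof}

\subsection{A lower bound for all deterministic methods}
We take $g=0$, so that $\cG=\nabla f$. The hard functions are smoothed maxima of affine functions built by a resisting oracle, as in \cite{NY,GN}. In the classical argument a new affine piece is added at every query. Here a piece is added only when it causes an overshoot, and we must show that the other queries make little progress.

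Fix $\kappa>1$, $\Lambda$ and $V$, and put
\[
\nu:=\frac1{\kappa-1},\qquad B:=4\sqrt{V+1},\qquad\Gamma:=\max\Big\{1,\frac{2\Lambda}B\Big\}.
\]
Let $e_0,\dots,e_m$ be orthonormal, with $m\leq V+1$, and let $t_1,\dots,t_m\geq0$. We write $p_j:=\ip{e_j}{p}$ and call the pair $(e_j,t_j)$ a \emph{wall}. Define
\begin{gather}
\ell(p):=\min\{p_0,\ t_1-Bp_1,\ \dots,\ t_m-Bp_m\},\qquad H(p):=(\Gamma-1)p_0-\Gamma\ell(p),\notag\\
f(x):=\min_p\Big\{H(p)+\frac12\|p-x\|^2\Big\}+\frac\nu2\|x\|^2.\label{hard}
\end{gather}
The function $H$ is convex, so $f\in\cS^{1,1}_{\nu,1+\nu}(\RR^n)$, and this class has condition number $\kappa$. We call $\ell(\prox_H(x))$ the \emph{level} of $x$.

\begin{lemma}\label{lem:wall}
Fix $x$, and define the weights
\[
\pi_0(\lambda):=(\lambda-x_0+\Gamma-1)_+,\qquad\pi_j(\lambda):=\frac{(\lambda-t_j+Bx_j)_+}{B^2}\quad(1\leq j\leq m).
\]
\begin{enumerate}
\item[(i)] The level of $x$ is the unique $\lambda$ with $\sum_{j=0}^m\pi_j(\lambda)=\Gamma$, and
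\[
\nabla f(x)=\nu x+\big(\Gamma-1-\pi_0(\lambda)\big)e_0+B\sum_{j=1}^m\pi_j(\lambda)e_j .
\]
\item[(ii)] Adding a wall $(e,t)$ with $e\perp x$ and $t\geq\lambda$ leaves $\lambda$, $f(x)$ and $\nabla f(x)$ unchanged.
\item[(iii)] If $\lambda\leq\frac1{3\nu}$, then $\|\nabla f(x)\|>\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=\prox_H(x)$ and $\lambda=\ell(p)$. The optimality condition says that
\[
x-p=(\Gamma-1-\pi_0)e_0+B\sum_{j\geq1}\pi_je_j
\]
for some $\pi_j\geq0$ that sum to $\Gamma$ and vanish on the terms of $\ell(p)$ exceeding $\lambda$. The terms of $\ell(p)$ are $x_0-\Gamma+1+\pi_0$ and $t_j-Bx_j+B^2\pi_j$. Hence $\pi_j=\pi_j(\lambda)$ for all $j$. The sum of the weights is strictly increasing wherever it is positive, so $\lambda$ is unique. Since $\nabla f(x)=\nu x+x-p$, this proves (i).

In (ii), the new weight vanishes at $\lambda$. So $\lambda$ and $p$ are unchanged, and so is $H(p)=(\Gamma-1)p_0-\Gamma\lambda$.

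For (iii), the inequality $p_0\geq\lambda$ gives $f(x)\geq H(p)\geq-\lambda$. The point $p^\circ:=r(e_0-\frac1B\sum_{j\geq1}e_j)$ satisfies $H(p^\circ)=-r$ and $\|p^\circ\|^2\leq\frac{17}{16}r^2$. Optimizing over $r$ yields $\min f\leq-\frac8{17\nu}$. By strong convexity,
\[
\|\nabla f(x)\|^2\geq2\nu\big(f(x)-\min f\big)\geq\frac{16}{17}-\frac23>\frac14 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:lower}
Let $\sigma$ be given by \eqref{sigma}. If $V+1\leq\sqrt\kappa/16$, then $N(\kappa,\Lambda,V)\geq\dfrac{\kappa}{80\sigma}$.
\end{theorem}

\begin{proof}
Suppose that a method achieves some $N<\kappa/(80\sigma)$. We work in dimension $n\geq N+V+2$, start from $x^0=0$, and begin with no walls. By Lemma \ref{lem:wall}(i), $x^0$ has level $1$ and gradient $-e_0$. After the query $x^k$ has been answered, let $T_k$ be the largest level so far, $R_k\leq1$ the smallest gradient norm so far, and $m_k$ the number of walls. We shall answer the queries so that $m_k\leq V$ and
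\begin{equation}\label{inv}
T_k\leq1+16\sigma k+B^2m_k+2B^2(1-R_k^2).
\end{equation}
This holds for $k=0$. Note that $\kappa\geq256$ and $(V+2)B^2\leq32(V+1)^2\leq\kappa/8$. So for $k\leq N$, inequality \eqref{inv} implies
\begin{equation}\label{low}
T_k\leq1+\frac\kappa5+\frac\kappa8\leq\frac{\kappa-1}3=\frac1{3\nu}.
\end{equation}
By Lemma \ref{lem:wall}(iii), the norm is then never halved, which is a contradiction. For later use, we note that
\begin{equation}\label{big}
\Lambda\geq2\ \Longrightarrow\ B\Lambda\leq5\sigma,\qquad\text{and hence always}\qquad\Gamma B^2\leq B^2+16\sigma .
\end{equation}

\emph{The oracle.} Let $x=x^k$ be a new query, and write $T=T_{k-1}$ and $R=R_{k-1}$. Let $\lambda$ and $G$ be the level and the gradient of $x$ for the current function. If $\lambda\leq T$, we answer with the current function, and \eqref{inv} persists.

If $\lambda>T$, choose a unit vector $e$ orthogonal to $x^0,\dots,x^k$ and to all the current $e_j$, and tentatively add the wall $(e,T)$. By Lemma \ref{lem:wall}(ii), all earlier answers and levels remain valid. Let $\lambda'$ and $G'$ be the new level and gradient of $x$. By Lemma \ref{lem:wall}(i), $T<\lambda'<\lambda$, and the weight $\pi\in(0,\Gamma]$ of the new wall satisfies
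\[
b:=\lambda'-T=B^2\pi,\qquad G'=G''+B\pi e\quad\text{with }G''\perp e .
\]
We keep the wall if $\|G'\|>\Lambda R$, and discard it otherwise.

\emph{Case 1: the wall is kept.} Each kept wall produces a $\Lambda$-overshoot on a function of the class before the norm is halved. Hence $m_k\leq V$. The largest level rises by $b\leq\Gamma B^2$, so \eqref{inv} persists by \eqref{big}.

\emph{Case 2: the wall is discarded.} Now $B\pi\leq\|G'\|\leq\Lambda<B\Gamma$. The old weights therefore have a positive sum $\Gamma-\pi$ at $\lambda'$. This sum grows to $\Gamma$ at $\lambda$ with slope at least $1/B^2$. Hence $\lambda-\lambda'\leq b$, and the largest level rises by at most $2b$. If $b\leq8\sigma$, then \eqref{inv} persists.

It remains to treat $b>8\sigma$. We show that the smallest norm then drops enough to pay for the step. Since $b\leq B\Lambda$, \eqref{big} forces $\Lambda<2$. Thus $\|G'\|<2$ and $\pi<\frac12$. Also $\lambda'\leq T+B^2\leq1/\nu$, by \eqref{low} and $B^2\leq\kappa/8$.

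We claim that $\pi_0(\lambda')>0$. Otherwise the weights of at most $V+1$ walls, including the tentative one, sum to $\Gamma\geq1$. Each wall of positive weight $\pi_j$ has $x_j>-\lambda'/B$, so $\ip{G'}{e_j}\geq B\pi_j-1/B$. Summing over these walls and using the Cauchy--Schwarz inequality, we get
\[
\|G'\|\geq\frac{B-(V+1)/B}{\sqrt{V+1}}=4-\frac14>2,
\]
which is impossible.

The sum of the old weights thus has slope at least $1$ on $[\lambda',\lambda]$, and $\lambda-\lambda'\leq\pi$. By Lemma \ref{lem:wall}(i),
\[
\|G-G''\|^2\leq(\lambda-\lambda')^2\Big(1+\frac{V}{B^2}\Big)\leq\frac{17}{16}\pi^2 .
\]
With $\|G''\|<2$ and $\pi<\frac12$, this gives
\[
\|G\|^2\leq\|G''\|^2+5\pi\leq\Lambda^2R^2-B^2\pi^2+5\pi .
\]
Since $B^2(\Lambda^2-1)R^2\leq16\sigma^2\leq2\sigma b$ and $\sigma\geq1$, we conclude that
\[
B^2\big(R^2-\|G\|^2\big)\geq b\,(b-5-2\sigma)\geq b .
\]
The last term of \eqref{inv} therefore grows by at least $2b$, and \eqref{inv} persists. This completes the induction.
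\end{proof}

\subsection{The trade-off}
We now combine the two bounds.

\begin{theorem}\label{th:main}
Let $\kappa\geq1$, $\Lambda\geq1$ and $V\geq0$, and let $\sigma$ be given by \eqref{sigma}.
\begin{enumerate}
\item[(i)] If $V+1\leq\sqrt\kappa/16$, then
\[
\max\Big\{\frac{\kappa}{80\sigma},\frac{\sqrt\kappa}{32}\Big\}\leq N(\kappa,\Lambda,V)\leq\frac{336\,\kappa}\sigma+101\sqrt\kappa .
\]
\item[(ii)] If $V\geq101\sqrt\kappa$, then $\sqrt\kappa/32\leq N(\kappa,\Lambda,V)\leq101\sqrt\kappa$.
\end{enumerate}
The upper bounds are attained by methods that use only values of $\cG$. The lower bounds hold already for $g=0$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:env}, Theorem \ref{th:upper} applies with $\chi=\kappa$. It uses at most $16\kappa/a+68a+1$ steps. For $a=\lfloor\sqrt\kappa\rfloor$ this is at most $101\sqrt\kappa$, which also bounds the number of overshoots. This is the upper bound in (ii).

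For (i), if $\sigma^2<101$ we use proximal gradient descent, which has no overshoots and needs at most $\lceil\kappa\log2\rceil$ steps. Otherwise we take
\[
a:=\Big\lfloor\min\Big\{\frac{\sqrt{\sigma^2-1}}{10},\sqrt\kappa\Big\}\Big\rfloor\geq\min\Big\{\frac\sigma{21},\frac{\sqrt\kappa}2\Big\}.
\]
There are fewer than $100a^2/(\Lambda^2-1)\leq V+1$ overshoots, and the number of steps is as stated.

The lower bound $\kappa/(80\sigma)$ is Theorem \ref{th:lower}. The classical order $\sqrt\kappa$ follows from it too. A method that halves the norm in $N\geq1$ steps has at most $N$ $1$-overshoots. If $N+1\leq\sqrt\kappa/16$, Theorem \ref{th:lower} would give $N\geq\kappa/80\geq\sqrt\kappa/5$, a contradiction. Hence $N\geq\sqrt\kappa/32$.
\end{proof}

We turn to the convex setting of \cite[Theorem 4.1]{CZ}. Let $\mu=0$, suppose that $\varphi(x^0)-\bar\varphi\leq\Delta$, and put $K:=L\Delta/\varepsilon^2$. Define $N_0(K,\Lambda,V)$ like $N(\kappa,\Lambda,V)$, but with the target $\|\cG(x^k)\|\leq\varepsilon$. Thus $V$ now bounds the overshoots of the entire run.

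\begin{theorem}\label{th:convex}
Let $K\geq2$. With absolute implied constants, $N_0(K,\Lambda,V)=\Theta(K/\sigma+\sqrt K)$ if $V+1\leq\sqrt K/23$. There is an absolute constant $C$ such that $N_0(K,\Lambda,V)=\Theta(\sqrt K)$ if $V\geq C\sqrt K$.
\end{theorem}

\begin{proof}
For the lower bounds, take $\kappa=K/2$, and rescale the hard functions and their argument so that they are $L$-smooth with $\|\nabla f(0)\|=2\varepsilon$. Strong convexity gives $f(0)-\min f\leq2\kappa\varepsilon^2/L=\Delta$. Reaching the target means halving the norm, so the arguments above apply.

For the upper bounds, let $L=1$ and $0\leq A\leq\sqrt K/11$. We proceed in phases until the target is reached. A phase starts at a point with norm $\gamma>\varepsilon$ and ends at its first query with norm at most $\gamma/2$. That query has the smallest norm so far, so the overshoots of the run are those of its phases. For each phase, put
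\[
\eta:=\varepsilon/\gamma,\qquad\chi:=4K\eta^2,\qquad a:=\lfloor A\eta^{3/2}\rfloor .
\]
If $a\geq1$, we use the method of Theorem \ref{th:upper}. If $a=0$, we use proximal gradient descent, which satisfies $\Phi_k\leq\Phi_{k-1}-\frac12\|\cG(x^k)\|^2$ by Lemma \ref{lem:env}.

The numbers $\eta<1$ at least double from phase to phase, so $\sum\eta^r\leq1/(1-2^{-r})$ for $r>0$. By Theorem \ref{th:upper}(iii), $\Phi$ increases in total by at most $\sum a^2\gamma^2\leq2A^2\varepsilon^2\leq\Delta$. By induction, every phase starts with $\Phi-\bar\varphi\leq2\Delta=\frac\chi2\gamma^2$, as required. In particular, a phase with $a=0$ has at most $\lceil4\chi\rceil$ steps.

Each phase thus has $O(K\eta^{1/2}/\max\{1,A\}+A\eta^{3/2}+1)$ steps. Lemma \ref{lem:env} gives $\|\cG(x^0)\|^2\leq2\Delta$, so there are $O(\log K)$ phases. The total number of steps is
\[
O\Big(\frac{K}{\max\{1,A\}}+\sqrt K\Big).
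\]
Take $A=\frac1{11}\min\{\sqrt{\sigma^2-1},\sqrt K\}$. The total is then $O(K/\sigma+\sqrt K)$. If $\Lambda=1$, then $A=0$ and there are no overshoots. Otherwise there are at most $\frac{800}7A^2/(\Lambda^2-1)<V+1$ of them. Finally, $A=\sqrt K/11$ gives at most $C\sqrt K$ steps, and hence at most $C\sqrt K$ overshoots.
\end{proof}

\section{Concluding remarks}
Norm monotonicity and refined descent both survive momentum once the squared norm is replaced by the potential function $\cC_k$. They lead to a method whose speed-up over proximal gradient descent is of order $\min\{\sigma,\sqrt\kappa\}$. No deterministic method does better until it is allowed of order $\sqrt\kappa$ overshoots. Our constants are not sharp, and we locate the jump only within the window $\sqrt\kappa/16-1<V<101\sqrt\kappa$. We also leave open whether the lower bound holds for randomized methods.

\section*{Appendix: Proofs of the basic lemmas}

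\noindent{\bf Proof of Lemma \ref{lem:sub}.}
Let $y,z,s$ and $y',z',s'$ be the values at $x$ and $x'$. Substituting $x'-x=z'-z+\nabla f(x')-\nabla f(x)$ into Fact \ref{interp} gives
\[
f(x')-\frac12\|\nabla f(x')\|^2\geq f(x)-\frac12\|\nabla f(x)\|^2+\ip{\nabla f(x)}{z'-z}+\frac\mu2\|z'-z\|^2 .
\]
Substituting $y'-y=z'-z-(s'-s)$ into $g(y')\geq g(y)+\ip{s}{y'-y}$ gives
\[
g(y')+\frac12\|s'\|^2\geq g(y)+\frac12\|s\|^2+\ip{s}{z'-z}+\frac12\|s'-s\|^2 .
\]
The sum of these inequalities is \eqref{sub}. Exchanging $x$ and $x'$ in \eqref{sub}, we see that the left-hand side of \eqref{tilt} is at most
\[
\ip{\cG(x')-u}{y'-y}+\ip{\cG(x')-u}{s'-s}-\frac12\|s'-s\|^2 .
\]
The last two terms add up to at most $\frac12\|\cG(x')-u\|^2$. \qed

\bigskip
\noindent{\bf Proof of Lemma \ref{lem:env}.}
Completing the square shows that $\Phi(x)$ is the minimum of the $1$-strongly convex function
\[
Q(p):=f(x)+\ip{\nabla f(x)}{p-x}+\frac12\|p-x\|^2+g(p),
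\]
attained at $y(x)$. Smoothness gives $Q\geq\varphi$, so $\Phi(x)\geq\varphi(y(x))$. Strong convexity gives $\varphi(x)=Q(x)\geq\Phi(x)+\frac12\|\cG(x)\|^2$. In particular, $\Phi(x^*)=\bar\varphi$ at a minimizer $x^*$ of $\varphi$. Taking $x'=x^*$ in \eqref{sub} and minimizing the right-hand side over $z(x')-z(x)$ yields $\bar\varphi\geq\Phi(x)-\frac1{2\mu}\|\cG(x)\|^2$. \qed

\bigskip
\noindent{\bf Proof of Lemma \ref{lem:max}.}
Take the largest $k$ with $D_k^*>h$, and an interval $\{i+1,\dots,k\}$ on which the average of the $D_l$ exceeds $h$. Repeat among the indices up to $i$. This produces disjoint intervals that cover all the indices in question. Each has length less than $1/h$ times the sum of its $D_l$. \qed

\end{document}
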